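# The exact price of reusing search data in stochastically constrained screening and selection

Claude

*Autonomous unpublished manuscript*

**Abstract** A simulation optimization search visits $k$ solutions in $R$ iterations, chooses each batch in the light of earlier outputs, and takes $n$ replications of an objective and a constraint at every solution. We ask how large $n$ must be for these outputs alone to yield a good solution, whatever the search. We assume normal outputs with known variance bounds, unrestricted means and a fixed error probability below $1/2$. We determine the minimax $n$ to first order as $k\to\infty$, for every growth exponent of $R$, both for selecting one solution and for screening down to $M=k^{\gamma+o(1)}\to\infty$ survivors with $\gamma<1$. When $R=k$, adaptivity multiplies the sample size needed for the objective by exactly $2.623\ldots$ in selection and by exactly $2$ in screening. Ranking by sample means, which is optimal for a fixed list, pays a factor of at least $4$. For the constraint, the unavoidable factor is $4$ in selection and at least $4$ in screening. Two one-pass algorithms with finite-sample guarantees attain these limits.

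**Keywords** Simulation · Optimization via simulation · Ranking and selection · Stochastic constraint · Data reuse

## 1 Introduction

When a system is too complicated to analyze and has too many designs to enumerate, the usual remedy is to simulate some solutions, inspect the outputs and decide where to look next. This is optimization via simulation (OvS). Ranking and selection (R&S) is then used to decide which visited solutions to keep. For a list fixed in advance, the cost of that decision is classical. With a common normal variance $\sigma^2$, picking the largest sample mean is the best symmetric single-stage rule (Bahadur and Goodman 1952; Bechhofer 1954). For $k$ solutions and tolerance $\delta$, it needs $(2+o(1))\sigma^2\delta^{-2}\log k$ replications per solution [Robbins and Siegmund (1968); see also Jacobovic and Zuk (2017)].

Because the search has already paid for many replications, OvS procedures often reuse them (Boesel et al. 2003; Hong and Nelson 2007; Tsai 2013). Tsai and Yang (2017) added a stochastic constraint in the sense of Andradóttir and Kim (2010). Their algorithms generate solutions over $R$ iterations, carry a limited pool of survivors, and differ largely in which observations they reuse. Eckman and Henderson (2018) showed that reuse can be unsafe: a search that reacts to its outputs can drive standard procedures well below their nominal confidence.

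One remedy is to use confidence bounds that hold simultaneously for all visited solutions, which quadruples the classical sample size. More recent work develops confidence-region screening for a fixed list (Zhao and Eckman 2026) and selective inference after model-based optimization (Nishino et al. 2026). The literature on streaming and retention of bandit arms treats instances fixed in advance (Assadi and Wang 2020; Jin et al. 2021; Chen et al. 2025). To our knowledge, it has not been known how much of the factor four is necessary, or whether the sample means should still be ranked at all.

This paper answers both questions to first order in $k$, for equally replicated normal outputs with known variance bounds and unrestricted means. For selection after an arbitrary search, the factor for the objective is
$$
\frac14\max_{1/2\le u\le1}\left(\sqrt{2+2u}+\sqrt u+\sqrt{1-u}\right)^2=2.623\ldots
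$$
It is attained by keeping one incumbent and requiring challengers to beat it by a margin that grows with its age. For screening, the factor is $2$. For the constraint, simultaneous bounds cannot be improved. Theorem 4 gives the full dependence on the numbers of iterations and survivors.

Several ingredients have precedents. A search that keeps trying until the best solution looks bad is the idea of Eckman and Henderson (2018). Paying only for improvements of an incumbent recalls the Ladder of Blum and Hardt (2015). Tests that depend on the incumbent's age appear in streaming algorithms such as that of Jin et al. (2021). Our screening bonus resembles the index of Audibert and Bubeck (2009).

Section 2 formulates the problem, and Sect. 3 presents the two algorithms. Section 4 gives the matching lower bounds and the main theorem, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Framework

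Number the solutions in order of visit. Solution $i$ has objective mean $x_i$, to be maximized, and constraint mean $y_i$. Given a threshold $Q$ and a tolerance $\epsilon>0$, it is *desirable* if $y_i\le Q-\epsilon$, *unacceptable* if $y_i>Q+\epsilon$, and *acceptable* otherwise.

A *$(k,R)$-search*, where $1\le R\le k$, runs for at most $R$ iterations and visits at most $k$ solutions. Before each iteration it either stops or chooses a batch of new solutions, that is, their number, means and covariance matrices. This choice may be any measurable function of earlier outputs and an independent random seed.

Given the past, each new solution yields $n$ i.i.d. bivariate normal replications, independently of the other solutions. The objective and constraint variances are at most the known values $\sigma_X^2$ and $\sigma_Y^2$. Their correlation is arbitrary. The case $R=1$ is a list fixed in advance.

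A *rule* sees all outputs in order, together with the iteration boundaries. Without further simulation, it returns at most $M$ visited solutions. We speak of *selection* when $M=1$ and of *screening* when $M$ is large.

Let $x^*$ be the largest objective mean among the desirable solutions visited. Solution $i$ is *good* if
$$
y_i\le Q+\epsilon\quad\text{and}\quad x_i\ge x^*-\delta ,
$$
where $\delta>0$ is given. A rule *fails* if a desirable solution was visited but no good solution is returned. If the best desirable solution beats all other desirable and acceptable ones by more than $\delta$, it is the only good solution. Thus failure includes incorrect selection in the indifference-zone sense.

We study the quantity
$$
n^*(k,R,M)=\min\{n:\ \text{some rule fails with probability at most }\alpha\text{ against every }(k,R)\text{-search}\}.
$$

## 3 Algorithms

### 3.1 Setting and notation

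We measure the two outputs in units of $\sigma_X/\sqrt n$ and $\sigma_Y/\sqrt n$, and we move $Q-\epsilon$ to zero. The tolerances become
$$
\Delta_X=\delta\sqrt n/\sigma_X,\qquad \Delta_Y=2\epsilon\sqrt n/\sigma_Y .
$$
Desirable now means $y_i\le0$, and unacceptable means $y_i>\Delta_Y$. The sample means are $\bar X_i=x_i+Z_i$ and $\bar Y_i=y_i+W_i$, where $Z_i$ and $W_i$ have conditional variances at most one.

Let $H=1+\log k$ and $\alpha\in(0,1)$. Both algorithms use a number $\lambda>0$ such that
$$
e^{\lambda}\ge \frac{20(s+H)}{\alpha},\qquad\text{where }\ \Lambda=\log k+2\lambda,\quad s=\sqrt{2\Lambda}. \tag{1}
$$
For fixed $\alpha$ one can take $\lambda=O(\log\log k)$.

For $a,u\ge0$, define
$$
F(a,u)=\max\{y+z:\ y,z\ge0,\ y^2\le a,\ y^2+z^2\le a+u\}=
\begin{cases}\sqrt a+\sqrt u,& a\le u,\\ \sqrt{2(a+u)},& a\ge u.\end{cases} \tag{2}
$$
For $\rho\in[0,1]$, define
$$
c(\rho)=\frac12\max_{1-\rho\le u\le1}\{F(\rho,u)+F(1-u,u)\}. \tag{3}
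$$
The function $c$ is continuous and nondecreasing. The expression in braces is concave in $u$. For $u\ge\max\{\rho,1/2\}$ it equals $\sqrt\rho+2\sqrt u+\sqrt{1-u}$, which is stationary at $u=4/5$. Hence
$$
c(\rho)=\sqrt\rho+\sqrt{1-\rho}\quad(\rho\le\tfrac15),\qquad
c(\rho)=\frac{\sqrt\rho+\sqrt5}{2}\quad(\tfrac15\le\rho\le\tfrac45). \tag{4}
$$
At $\rho=1$ the maximum is near $u=0.79$, and $c(1)=1.6195\ldots$.

### 3.2 Algorithm $\mathcal P$

The first algorithm picks a single solution. It rests on a counting observation: incumbents can reach age $k^u$ only about $k^{1-u}$ times. A true improvement that arrives late therefore has few chances to be badly underestimated. Meanwhile, inferior challengers have had many chances to be overestimated. Both facts favor a larger margin for older incumbents.

**Algorithm $\mathcal P$**

**Setup:** Choose $\lambda$ satisfying (1), and let $r=(\log R+\lambda)/\Lambda$. For $u\in[1-r,1]$ and $1\le t\le k$, define
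$$
\pi(u)=\big(F(r,u)-c(r)\big)^+,\qquad u(t)=\frac{\log\max\{t,k/R\}+\lambda}{\Lambda},\qquad w(t)=1+s\,\pi(u(t)).
$$
Note that $u(t)\in[1-r,1]$. Process the solutions one at a time in order of visit.

**Feasibility Check Stage:** Solution $i$ *passes* if $\bar Y_i\le s\sqrt r$. Otherwise, discard it.

**Objective Screening Stage:** The first solution to pass becomes the incumbent. A later passing solution $i$ replaces the incumbent $j$ if
$$
\bar X_i>\bar X_j+w(i-j),
$$
and is discarded otherwise.

**Stopping Rule:** When the search stops, return the incumbent, if there is one.

**Theorem 1** *Suppose that $\Delta_X\ge s\,c(r)+2$ and $\Delta_Y\ge s(1+\sqrt r)$. For every $(k,R)$-search, with probability at least $1-\alpha$, the following holds after every iteration. No unacceptable solution has passed, and if a desirable solution has been visited, then the incumbent is good.*

The algorithm stores only one solution and needs no knowledge of the search beyond $k$ and $R$. The choice $R=k$ is always valid.

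### 3.3 Algorithm $\mathcal S$

The second algorithm keeps $M$ survivors. Each solution receives an optimistic bonus that shrinks with the number of earlier solutions of similar apparent quality. Its feasibility check may admit some unacceptable solutions, provided that they cannot fill the pool.

**Algorithm $\mathcal S$**

**Setup:** Let $8\le M\le k$ and $m=\lfloor M/8\rfloor$. Choose $\lambda$ satisfying (1) and
$$
e^\lambda\ge eH(4k/\alpha)^{1/m}. \tag{5}
$$
For $t\ge1$, put $q(t)=\sqrt{2(\log t+\lambda)}$. Process the solutions in order of visit.

**Feasibility Check Stage:** Solution $i$ *passes* if $\bar Y_i\le q(R)$.

**Objective Screening Stage:** For a passing solution $i$, compute
$$
\tau_i=\#\{j\le i:\ |\bar X_j-\bar X_i|\le3s\},\qquad U_i=\bar X_i+q\big(\min\{R,k/\tau_i\}\big).
$$
The count includes solutions that did not pass. Add $i$ to the pool. If the pool now has $M+1$ members, discard one with the smallest index $U$.

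**Stopping Rule:** When the search stops, return the pool.

**Theorem 2** *Suppose that*
$$
\Delta_X\ge1+\max_{m\le t\le k}\big\{q(\min\{R,k/t\})+q(t/m)\big\},\qquad \Delta_Y\ge q(R)+q(k/m).
$$
*For every $(k,R)$-search, with probability at least $1-\alpha$, the pool contains a good solution after every iteration by which a desirable solution has been visited.*

An index never changes once computed, so the pool always holds the $M$ passing solutions with the largest indices, or all passing solutions if there are fewer.

## 4 Optimality results

Throughout this section,
$$
k\to\infty,\qquad \frac{\log R}{\log k}\to\rho\in[0,1],\qquad \frac{\log M}{\log k}\to\gamma\in[0,1).
$$
Write $g=\sqrt{2\log k}$ and
$$
A(\rho,\gamma)=\sqrt a+\sqrt{1-\gamma-a}\quad\text{with } a=\min\Big\{\rho,\frac{1-\gamma}2\Big\},\qquad
B(\rho,\gamma)=\sqrt\rho+\sqrt{1-\gamma}.
$$

### 4.1 Lower bounds

**Theorem 3** *Fix $\theta>0$. Let all solutions have variances $\sigma_X^2,\sigma_Y^2$ and a common known correlation $\kappa\in(-1,1)$. In each case below, there are $(k,R)$-searches against which the conclusion holds.*

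*(a) If $\Delta_X\le(A(\rho,\gamma)-\theta)g$, every rule fails with probability $1-o(1)$.*

*(b) If $\Delta_Y\le(B(\rho,\gamma)-\theta)g$, every rule fails with probability $1-o(1)$.*

*(c) If $M=1$ and $\Delta_X\le(c(\rho)-\theta)g$, every rule fails with probability at least $1/2-o(1)$.*

*(d) If $\Delta_X\le(B(\rho,\gamma)-\theta)g$, the rule that keeps the $M$ largest objective sample means fails with probability $1-o(1)$, although every solution is desirable.*

### 4.2 Summary of results

**Theorem 4** *Fix $\alpha\in(0,1/2)$ and $\delta,\epsilon,\sigma_X,\sigma_Y>0$.*

*(a) If $M=1$, then*
$$
n^*(k,R,1)\sim2\log k\cdot\max\left\{c(\rho)^2\frac{\sigma_X^2}{\delta^2},\ \ (1+\sqrt\rho)^2\frac{\sigma_Y^2}{4\epsilon^2}\right\},
$$
*and Algorithm $\mathcal P$ attains this size.*

*(b) If $M\to\infty$, then*
$$
n^*(k,R,M)\sim2\log k\cdot\max\left\{A(\rho,\gamma)^2\frac{\sigma_X^2}{\delta^2},\ \ B(\rho,\gamma)^2\frac{\sigma_Y^2}{4\epsilon^2}\right\},
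$$
*and Algorithm $\mathcal S$ attains this size.*

**Table 1** Replications per solution, in multiples of $2\sigma_X^2\delta^{-2}\log k$ for the objective and $\tfrac12\sigma_Y^2\epsilon^{-2}\log k$ for the constraint

| | Selection ($M=1$) | Screening ($M\to\infty$) |
|---|---|---|
| Fixed list, objective or constraint | $1$ | $1-\gamma$ |
| $R=k$, objective, optimal rule | $2.623\ldots$ | $2(1-\gamma)$ |
| $R=k$, objective, largest sample means | at least $4$ | at least $(1+\sqrt{1-\gamma})^2$ |
| $R=k$, constraint, optimal rule | $4$ | $(1+\sqrt{1-\gamma})^2$ |

Three consequences stand out.

First, reuse is free to first order if and only if $R=k^{o(1)}$. For screening on the objective, its price rises to $2$ at $\rho=(1-\gamma)/2$ and rises no further.

Second, ranking by sample means is strictly suboptimal for the objective whenever $\rho>0$, because $c(\rho)<1+\sqrt\rho$ and $A<B$. Its loss relative to Algorithm $\mathcal S$ is unbounded as $\gamma\to1$.

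Third, the objective and the constraint behave differently. Keeping more survivors sends the objective's coefficient to zero, whereas the constraint's coefficient never falls below $\rho$. The correlation between the two outputs has no first-order effect.

### 4.3 Scope of the results

The searches in Theorem 3 know the means, as does the adversarial search of Eckman and Henderson (2018). When $R=k$, this knowledge is not needed. Appendix A.6 obtains the same bounds from one deterministic search on $\{0,1\}^d$, with $d$ sufficiently large, that is known to the rule and sees only simulation outputs.

A wide range of means is needed, and the construction for Theorem 3(b) uses an exponentially wide one. If the objective means are known to lie in an interval of length $L$ in the units of Sect. 3.1, then Theorems 1 and 2 hold with $R$ replaced by $\min\{R,\lfloor L\rfloor+1\}$ (see Appendix A.1). On a fixed bounded range, reuse is therefore free to first order.

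The lower-order terms in Theorems 1 and 2 have not been tuned, and for moderate $k$ they outweigh the first-order gain. Finally, the lower bounds concern decisions made from the search data alone. They do not cover procedures that give survivors further replications, as those of Tsai and Yang (2017) do.

## 5 Conclusions

We have determined, to first order, how many replications an arbitrary search must take for its own normal outputs to support selection or screening under a stochastic constraint. The order of visits, which is irrelevant for a fixed list, becomes part of the evidence. The optimal algorithms use it through the age of the incumbent and through the number of comparable predecessors.

The exact constant for a fixed pool size $M\ge2$ remains open. So do the second-order terms, and the corresponding constants when sample sizes are chosen sequentially.

## Appendix

### A.1 Preliminaries

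Let $\mathcal F_i$ be generated by the seed and the outputs of solutions $1,\dots,i$. Call a random index $b$ *predictable* if $\{b=i\}\in\mathcal F_{i-1}$ for all $i$. Indices that are never visited are given zero noise.

Each $Z_i$ is a standard normal variable independent of $\mathcal F_{i-1}$, multiplied by an $\mathcal F_{i-1}$-measurable factor in $[0,1]$. Let $b<b'$ be predictable, and let $h\ge0$ be $\mathcal F_{b-1}$-measurable. The tail of the $\chi^2_2$ distribution gives
$$
\Pr\{Z_b^2>2h\mid\mathcal F_{b-1}\}\le\Pr\{Z_b^2+Z_{b'}^2>2h\mid\mathcal F_{b-1}\}\le e^{-h}. \tag{6}
$$
The same holds for $W$.

Next, suppose that the events of an adapted sequence have conditional probabilities at most the constants $p_1,p_2,\dots$. A union bound over sets of $m$ events gives
$$
\Pr\{\text{at least $m$ occur}\}\le\frac{(\sum_tp_t)^m}{m!}\le\Big(\frac em\sum_tp_t\Big)^m. \tag{7}
$$

In each iteration that contains a desirable solution, consider the first desirable solution with the largest objective mean in that iteration. Call it a *record* if there is no earlier record, or if its mean exceeds that of the previous record by more than $1$. Whether $i$ is a record is determined by $\mathcal F_{i-1}$. There are at most $R$ records, and their means are more than $1$ apart. After any iteration, the latest record $b$ satisfies
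$$
x_b\ge x^*-1. \tag{8}
$$
The next two proofs use $R$ only as a bound on the number of records. This justifies the statement about bounded ranges in Sect. 4.3.

### A.2 Proof of Theorem 1

Write $c=c(r)$. From (2), $F$ is nondecreasing in both arguments, $F(a,u)\ge\sqrt a+\sqrt u$, and
$$
\frac{\partial F(a,v)}{\partial v}=\frac1{2\sqrt{\max\{v,(a+v)/2\}}}. \tag{9}
$$

**Lemma 1** *For $1-r\le u\le v\le1$,*
$$
\text{(i)}\ \ F(1-u,u)+\pi(u)\le c,\qquad\text{(ii)}\ \ F(1-u,v)+\pi(u)-\pi(v)\le c .
$$

*Proof* (i) If $\pi(u)>0$, the claim is $F(r,u)+F(1-u,u)\le2c$, which is (3). If $\pi(u)=0$, it follows from (3) and $F(1-u,u)\le F(r,u)$.

(ii) If $\pi(u)=0$, the left side is at most $F(r,v)-\pi(v)\le c$. Otherwise it is at most
$$
F(r,u)+F(1-u,v)-F(r,v).
$$
By (9) and $1-u\le r$, this expression is nondecreasing in $v$. Setting $v=1$ bounds it by
$$
F(r,u)+\sqrt{1-u}-\sqrt r. \tag{10}
$$
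If $r\le u$, then (10) equals $\sqrt u+\sqrt{1-u}\le F(1-u,u)\le c$.

If $r>u$, then $r>1/2$. By the Cauchy–Schwarz inequality, (10) is at most $\sqrt{3(1+r)}-\sqrt r$. This is convex in $\sqrt r$, so on $[1/2,1]$ it is at most $\max\{\sqrt2,\sqrt6-1\}<1.45$. By (4), $c\ge c(1/2)>1.47$. ∎

**The margin.** Since $c\ge F(r,1-r)\ge1$ and $F(r,u)\le2$, we have $w\le1+s$. By (9), $\pi$ is nondecreasing with slope at most $1/\sqrt2$. So if $t'\le t$ and $t+t'\le k$, then
$$
w(t+t')-w(t)\le\frac{s\log2}{\sqrt2\,\Lambda}\le1\le w(t').
$$
Thus $w$ is subadditive. Summing over successive replacements, any two incumbents $j<i$ satisfy
$$
\bar X_i\ge\bar X_j+w(i-j). \tag{11}
$$

**The good event.** Suppose that a record $b$ arrives while $j=j(b)$ is the incumbent. Call $b$ *close* if $x_b\ge\bar X_j-s$. Call it *monitored* if it is among the first $J=\lfloor3s\rfloor+2$ close records that arrive while $j$ is the incumbent. Put $u_b=u(b-j)$. All of these are determined by $\mathcal F_{b-1}$. Consider the following events, where $t$ ranges over $1,\dots,k$.

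- (P1) $|Z_i|\le s$ and $|W_i|\le s$ for all $i$.
- (P2) $Z_b^2\le s^2r$ and $W_b^2\le s^2r$ for all records $b$.
- (P3) $Z_b^2+Z_{b+t}^2\le s^2(r+u(t))$ for all records $b$ and all $t$.
- (P4) $Z_b^2\le s^2(1-u_b)$ and $Z_b^2+Z_{b+t}^2\le s^2(1-u_b+u(t))$ for all monitored $b$ and all $t$.
- (P5) $Z_{j(b)}^2+Z_b^2\le s^2$ for all monitored $b$.

We have $ke^{-\Lambda}=e^{-2\lambda}$, $Re^{-r\Lambda}=e^{-\lambda}$ and $\sum_te^{-u(t)\Lambda}\le He^{-\lambda}$. By (6), the events (P1), (P2) and (P3) fail with probabilities at most $2e^{-2\lambda}$, $2e^{-\lambda}$ and $He^{-2\lambda}$.

The tenures of the incumbents have total length at most $k$, and each contains at most $J$ monitored records. Hence, on every path,
$$
\sum_{b\text{ monitored}}e^{-(1-u_b)\Lambda}=e^{-\lambda}\sum_{b\text{ monitored}}\max\Big\{\frac{b-j(b)}k,\frac1R\Big\}\le(J+1)e^{-\lambda}.
$$
So (P4) fails with probability at most $(J+1)e^{-\lambda}(1+He^{-\lambda})$.

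For (P5), fix $j\le k$ and $l\le J$. Apply (6) to $j$ and the $l$th close record of its tenure, which is a predictable index. The total failure probability is at most $kJe^{-\Lambda}=Je^{-2\lambda}$.

Since $e^\lambda\ge H$, the sum of these bounds is at most $(3J+7)e^{-\lambda}\le(9s+13)e^{-\lambda}\le\alpha$. From now on, assume that (P1)–(P5) hold.

**Feasibility.** Every record passes, by (P2). Every passing solution has $y_i\le s\sqrt r+s\le\Delta_Y$, by (P1), and so is not unacceptable.

**The objective.** After a given iteration, let $b$ be the latest record and $i$ the incumbent. By (8), it suffices to show that $x_b-x_i\le sc+1$.

*Case 1: $b$ became the incumbent on arrival.* We may assume $i>b$. Let $v=u(i-b)$. By (P2), (P3) and (2), $|Z_b|+|Z_i|\le sF(r,v)$. Then (11) gives
$$
x_b-x_i\le sF(r,v)-s\pi(v)\le sc .
$$

*Case 2: $b$ did not replace the incumbent $j$.* If $b$ is not close, then $x_i\ge\bar X_i-s\ge\bar X_j-s>x_b$, and we are done.

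Suppose that $b$ is close. The close records of this tenure, up to and including $b$, all passed and failed to replace $j$. Their means therefore lie in $[\bar X_j-s,\ \bar X_j+2s+1]$. Since these means are more than $1$ apart, there are at most $J$ such records. Hence $b$ is monitored. Also,
$$
\bar X_b\le\bar X_j+1+s\pi(u_b). \tag{12}
$$

If $i=j$, then (P4) and (P5) give $|Z_b|+|Z_j|\le sF(1-u_b,u_b)$. By (12) and Lemma 1(i), $x_b-x_j\le1+sc$.

If $i\ne j$, then $i>b$. Let $v=u(i-j)$, which is at least both $u_b$ and $u(i-b)$. By (P4), $|Z_b|+|Z_i|\le sF(1-u_b,v)$. Combining (11), (12) and Lemma 1(ii),
$$
x_b-x_i\le s\{F(1-u_b,v)+\pi(u_b)-\pi(v)\}\le sc .\qquad∎
$$

### A.3 Proof of Theorem 2

Partition the real line into *bins* $[ls,(l+1)s)$, $l\in\mathbb Z$. Define the $\mathcal F_{i-1}$-measurable counts
$$
\nu_i=\#\{j\le i:\ x_j\text{ is in the bin of }x_i\},\qquad \bar\tau_i=\#\{j\le i:\ |x_j-x_i|\le5s\}.
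$$
Consider the following events.

- (S1) $|Z_i|\le s$ for all $i$.
- (S2) $|W_b|\le q(R)$ and $|Z_b|\le q(\min\{R,k/\bar\tau_b\})$ for all records $b$.
- (S3) Fewer than $m$ solutions have $|W_i|>q(k/m)$.
- (S4) In every bin, fewer than $m$ solutions have both $\nu_i>m$ and $|Z_i|>q(\nu_i/m)$.

By (6), the event (S1) fails with probability at most $e^{-2\lambda}$.

Each $x_j$ is within $5s$ of the means of at most $10s+1$ records. Hence $\sum_b\bar\tau_b\le(10s+1)k$, where the sum is over records. So (S2) fails with probability at most
$$
e^{-\lambda}+e^{-\lambda}\,\mathrm E\sum_b\max\{1/R,\ \bar\tau_b/k\}\le(10s+3)e^{-\lambda}.
$$

By (7), the event (S3) fails with probability at most $(e^{1-\lambda})^m$.

For (S4), list the at most $k$ occupied bins in order of first occupation. The $t$th member of the $l$th such bin is a predictable index. For $t>m$, it violates its bound with conditional probability at most $(m/t)e^{-\lambda}$. By (7), the event (S4) fails with probability at most $k(eHe^{-\lambda})^m$.

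By (1) and (5), these four bounds sum to at most $\alpha$. Assume that (S1)–(S4) hold. Then (S1) implies $\nu_i\le\tau_i\le\bar\tau_i$ for all $i$.

After a given iteration, let $b$ be the latest record. It is good by (8). By (S2), it passes and has $U_b\ge x_b$. If $b$ is in the pool, we are done. Otherwise the pool consists of $M$ passing solutions with $U_i\ge x_b$. Suppose that none of them is good.

An unacceptable member has $W_i<q(R)-\Delta_Y\le-q(k/m)$. By (S3), there are fewer than $m$ such members.

Every other member satisfies
$$
x_i<x^*-\Delta_X\le x_b+1-\Delta_X\le x_b. \tag{13}
$$
It also satisfies $x_i\ge U_i-q(R)-s\ge x_b-2s$. These members therefore occupy at most three bins.

If one of them had $\nu_i>m$ and $|Z_i|\le q(\nu_i/m)$, then
$$
x_b\le U_i\le x_i+q(\tau_i/m)+q(\min\{R,k/\tau_i\})\le x_i+\Delta_X-1,
$$
contradicting (13). So each has $\nu_i\le m$ or is counted in (S4), and each bin holds fewer than $2m$ of them. The pool then has fewer than $7m<M$ members, a contradiction. ∎

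### A.4 Proof of Theorem 3

**Batches.** A *batch of size $N$ and gap $D>0$* has one of two modes. In mode 0, all its solutions are *ordinary*. In mode 1, one uniformly chosen solution is *planted* and the rest are ordinary. We use two kinds of batch, each with a *level* $\ell$.

| Kind | Ordinary means $(x,y)$ | Planted means $(x,y)$ | Score $V_i$ |
|---|---|---|---|
| Objective | $(\ell,-D)$ | $(\ell+D,\ -D+\kappa D)$ | $\bar X_i-\ell$ |
| Constraint | $(\ell+\kappa D,\ D)$ | $(\ell,0)$ | $D-\bar Y_i$ |

All solutions in an objective batch are desirable. In both kinds, the scores are independent, with law $N(0,1)$ for ordinary solutions and $N(D,1)$ for planted ones.

The remaining data are the within-solution residuals together with $\bar Y_i-\kappa V_i$ in the first kind, or $\bar X_i-\kappa\bar Y_i$ in the second. These are independent of the scores, and their law is the same for ordinary and planted solutions. We reveal all levels and gaps to the rule, which may then be treated as a randomized function of these and the scores. Let $P_0$ and $P_1$ be the laws of the scores in the two modes.

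**Hidden solutions.** Let $T\le R$ be a positive integer with $\log T/\log k\to a$, and fix $\zeta>0$. Set
$$
N=\lfloor k/T\rfloor,\qquad z=\sqrt{2\log T}-(\log k)^{1/4},\qquad D=g(\sqrt a+\sqrt\zeta).
$$
Call a planted solution *hidden* if its score is at most $D-z$. This has probability $1-\Phi(z)$. The maximum of $T$ independent standard normal variables is $\sqrt{2\log T}+O_P(1)$, uniformly in $T\ge1$. Therefore
$$
\Phi(z)^T\to0. \tag{14}
$$
The likelihood ratio of a planted score to an ordinary one is $e^{DV_i-D^2/2}$. So for every position $i$ and every measurable $f\ge0$,
$$
\mathrm E_1[f(V);\ i\text{ is planted and hidden}]\le\beta\,\mathrm E_0f(V),\qquad\beta=\frac{e^{D^2/2-Dz}}N=k^{\zeta-1+o(1)}. \tag{15}
$$

**Proof of (a).** Take $a=\min\{\rho,(1-\gamma)/2\}$ and $T=\min\{R,\lceil k^a\rceil\}$. Choose $\zeta<1-\gamma-a$ close enough to this bound that $D>\Delta_X$.

The search visits objective batches in mode 1 at levels $D,2D,\dots,TD$, and stops as soon as a planted solution is hidden. By (14), this occurs with probability $1-o(1)$. The hidden solution is then the only good one.

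Condition on the first $t-1$ batches, with none hidden. Let $f_i(V)$ be the probability that the rule returns position $i$ of batch $t$ if that batch has scores $V$ and the search stops there. Since $\sum_if_i\le M$, (15) shows that batch $t$ contains a hidden solution that is returned with probability at most $\beta M$. Summing over $t$, the rule succeeds with probability at most
$$
o(1)+T\beta M=o(1)+k^{a+\zeta+\gamma-1+o(1)}=o(1).
$$

**Proof of (b).** Take $T=R$ and $a=\rho$. Choose $\zeta<1-\gamma$ so that $D>\Delta_Y$. The search visits $T$ constraint batches, each independently in mode 0 with probability $\eta=1/\log k$ and in mode 1 otherwise. Planted solutions are desirable, and all others are unacceptable.

The levels are chosen by bisection. Start with the interval $(0,2^TG)$, where $G=\Delta_X+1$, and place each batch at the midpoint of the current interval. If the batch contains a planted solution that is not hidden, keep the upper half of the interval. Otherwise, keep the lower half.

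The levels are distinct multiples of $G$. The first hidden solution lies above all earlier planted solutions and above all later levels. It is therefore the only good solution.

By Markov's inequality, at least $T/2$ batches are in mode 1 with probability at least $1-2\eta$. By (14), a hidden solution exists with probability $1-o(1)$.

Now condition on the batches before batch $t$. Whether batch $t$ is in mode 0 or contains a hidden solution, the search keeps the lower half and continues in the same way. Given the scores $V$ of batch $t$, the probability $f(V)$ that its position $i$ is finally returned is thus the same function in both cases. By (15),
$$
\Pr\{(t,i)\text{ is planted, hidden and returned}\}\le\frac\beta\eta\Pr\{\text{batch $t$ is in mode 0 and }(t,i)\text{ is returned}\}.
$$
Summing over $t$ and $i$, the rule succeeds with probability at most
$$
o(1)+\beta M/\eta=o(1)+k^{\zeta+\gamma-1+o(1)}=o(1).
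$$

**Proof of (c).** Since $c(0)=A(0,0)$, part (a) covers $\rho=0$. Assume $\rho>0$. Put $K=k^\omega$ and $g_K=\sqrt{2\log K}$, with $\omega<1$ so close to one that $c(\rho)g_K>\Delta_X$. We first show that the two modes have a large common component.

**Lemma 2** *Fix $h\ge0$ and $p\ge v\ge0$ with $h+p>0$. Let $N=\lceil K^v\rceil$ and $D=g_K(\sqrt h+\sqrt p)$. There is a probability law $P_*$ such that*
$$
P_1\ge K^{-h+o(1)}P_*\qquad\text{and}\qquad P_0\ge K^{v-p+o(1)}P_* .
$$

*Proof* Let $\mu$ be the uniform law on $[g_K\sqrt p,\ g_K\sqrt p+1]$, and let $\varphi$ be the standard normal density. Put $q_0=\varphi(g_K\sqrt p+1)$ and $q_1=\varphi(g_K\sqrt h+1)$. Then $N(D,1)\ge q_1\mu$, and $N(0,1)=q_0\mu+(1-q_0)\mu'$ for some probability law $\mu'$.

Under $P_*$, draw one uniformly chosen coordinate from $\mu$ and the others independently from $\mu'$. Expanding the product measures gives
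$$
P_1\ge q_1(1-q_0)^{N-1}P_*,\qquad P_0\ge Nq_0(1-q_0)^{N-1}P_* .
$$
We have $Nq_0\le2K^v\cdot K^{-p}\varphi(1)<1/2$, so $(1-q_0)^{N-1}\ge1/2$. Finally, $q_0=K^{-p+o(1)}$ and $q_1=K^{-h+o(1)}$. ∎

Whenever $P_j\ge\vartheta P_*$, a search running the batch in mode $j$ can use its seed to declare a *hit* with probability $\vartheta\,(dP_*/dP_j)(V)$. A hit then has probability $\vartheta$. Given a hit, the scores have law $P_*$ in either mode.

Let $u$ attain the maximum in (3). Define
$$
h_1=\min\{\rho,(\rho+u)/2\},\quad p_2=\rho+u-h_1,\qquad h_2=\min\{1-u,1/2\},\quad p_1=1-h_2 .
$$
Then $\sqrt{h_1}+\sqrt{p_2}=F(\rho,u)$ and $\sqrt{h_2}+\sqrt{p_1}=F(1-u,u)$. Also, $u\le p_2\le1$ and $p_1\ge u\ge1-\rho$.

A *first batch* is the objective batch of Lemma 2 with $(h,p,v)=(h_1,p_1,1-\rho)$. A *second batch* is the one with $(h,p,v)=(h_2,p_2,u)$. Their gaps satisfy
$$
\bar D:=\frac{D_1+D_2}2=c(\rho)g_K>\Delta_X .
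$$

An *episode* at level $\ell$ begins with a fair coin that the rule does not see. The search visits a first batch at level $\ell$. If it is a hit, the search visits a second batch at level $\ell+(D_1-D_2)/2$. The modes and hit probabilities are as follows.

| Coin | First batch | Second batch |
|---|---|---|
| Heads | mode 1, $K^{-h_1+o(1)}$ | mode 0, $K^{u-p_2+o(1)}$ |
| Tails | mode 0, $K^{1-\rho-p_1+o(1)}$ | mode 1, $K^{-h_2+o(1)}$ |

In each row, the product of the two probabilities is $K^{-\rho+o(1)}$. Lower one first-batch probability so that the two products are exactly equal. The search runs independent episodes, raising $\ell$ by $4\bar D$ each time, and stops at the first double hit.

The expected number of episodes is $K^{\rho+o(1)}$. Every second batch is a hit with probability at least $K^{u-1+o(1)}$, so the expected number of second batches is at most $K^{1-u+o(1)}$. In expectation, the search thus uses $K^{\rho+o(1)}=o(R)$ iterations and at most $K^{1+o(1)}=o(k)$ solutions. Stopping it before it exceeds $R$ or $k$ changes the run with probability $o(1)$. We may therefore analyze the unrestricted run.

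Given a double hit, the coin is fair, and the scores of the episode have the same law under heads and tails. The last coin is therefore independent of everything the rule sees.

Under heads, every solution of the last second batch is $\bar D$ below the planted solution of the last first batch. Under tails, every solution of the last first batch is $\bar D$ below the planted solution of the last second batch. Under either outcome, all solutions of earlier episodes are more than $\bar D$ below the best. Whichever solution the rule returns, it is not good for at least one outcome of the coin. The failure probability is thus at least $1/2-o(1)$.

**Proof of (d).** Since $A(0,\gamma)=B(0,\gamma)$, part (a) covers $\rho=0$. For $\rho>0$, take $T=\min\{R-1,\lfloor k/2\rfloor\}$ and $a=\rho$. Choose $\zeta<1-\gamma$ so that $D>\Delta_X$.

Visit objective batches of size one in mode 1, at levels $D,2D,\dots,TD$, until a solution is hidden. By (14), this occurs with probability $1-o(1)$. Then visit a batch of $\lfloor k/2\rfloor$ ordinary solutions at the same level, and stop.

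The hidden solution is the only good one, and its score is at most $D-z=g(\sqrt\zeta+o(1))$. The number of scores in the last batch that exceed $D-z$ is binomial with mean $k^{1-\zeta+o(1)}$. Since $1-\zeta>\gamma$, this number exceeds $M$ with probability $1-o(1)$. ∎

### A.5 Proof of Theorem 4

The lower bounds follow by substituting the definitions of $\Delta_X$ and $\Delta_Y$ into Theorem 3. For $M=1$ use parts (b) and (c), and for $M\to\infty$ use parts (a) and (b). These parts cover every $n$ below the claimed size by a fixed factor, and $\alpha<1/2$.

For the upper bound in (a), take $\lambda=O(\log\log k)$. Then $s\sim g$ and $r\to\rho$. The conditions of Theorem 1 become $\Delta_X\ge(c(\rho)+o(1))g$ and $\Delta_Y\ge(1+\sqrt\rho+o(1))g$.

For (b), we have $m\to\infty$, so (1) and (5) can be met with $\lambda=o(\log k)$. Then $q(k^v)=g(\sqrt v+o(1))$ uniformly in $v\in[0,1]$. The conditions of Theorem 2 become $\Delta_Y\ge(B(\rho,\gamma)+o(1))g$ and
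$$
\frac{\Delta_X}g\ge\max_{\gamma\le v\le1}\Big\{\sqrt{\min\{\rho,1-v\}}+\sqrt{v-\gamma}\Big\}+o(1)=A(\rho,\gamma)+o(1).
$$
Solving for $n$ completes the proof. ∎

### A.6 A known zero-one search

Let $R=k$, and fix a finite grid. Consider the deterministic search whose $i$th solution is a zero-one vector encoding $i$ and the sample means of the first $i-1$ solutions, rounded to the grid.

Take one of the searches of Appendix A.4 and a value of its seed. Define a response surface by giving each such vector the means that this search would have chosen after seeing the encoded values. If it would already have stopped, assign fixed unacceptable means.

Each decision in Appendix A.4 compares a score with a fixed threshold, or compares a uniform variable with an almost everywhere continuous function of the scores. As the grid becomes wider and finer, the probability that rounding changes any decision therefore tends to zero.

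The visited vectors are functions of the data, so they give the rule no further information. The outputs that follow the simulated stop can be generated from the stopping time alone. Averaging over the seed then gives, for every rule, a fixed response surface on which the bound of Theorem 3 holds for this one search.
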